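\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}

\title{Hidden Directions in Undirected Hypergraphs\\ and the Limits of Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Zhang and Qiu study Influence Maximization (IM) on undirected hypergraphs, where an activated node picks one of its hyperedges and infects each other member with probability $p$. They give a greedy guarantee of $1-1/e$ and a faster mean-field algorithm, A-CauIM. We ask how far these can be improved when each node acts once and $p\in(0,1)$ is fixed. On a regular hypergraph the transmission probabilities are symmetric, and for independent cascades on graphs such symmetry lets greedy beat $1-1/e$. We show that regular hypergraphs nevertheless simulate reachability in any directed graph. This has two consequences. 1) Beating $1-1/e$ by a constant is NP-hard even with unit gains and every node in exactly two hyperedges. 2) Every method that reads only co-degrees of a fixed order, including A-CauIM, has worst-case ratio $O(K\log^4 n/n)$ for $K$ seeds, $n$ nodes and unit gains; arbitrary seeds achieve $K/n$. Both constructions use hyperedges of growing size. When hyperedges have at most $r$ nodes and gains are fixed and non-negative, we give a randomized polynomial-time algorithm that beats $1-1/e$ for every fixed $p$ and $r$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best possible improvement is $(1-2/e+o(1))(1-p)^{r-1}$ as $r\to\infty$.
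\end{abstract}

\section{Introduction}

Information often travels through groups, such as classes, mailing lists and reading circles. Choosing $K$ initial adopters so that it travels far is the problem of \textbf{I}nfluence \textbf{M}aximization (IM)~\cite{kkt}. Su, Zhang and Qiu~\cite{su} model the groups as hyperedges of an undirected hypergraph and attach an individual gain to each node. They show that greedy selection achieves $1-1/e$ for unit gains~\cite[Lemma 4.2]{su}. They also propose A-CauIM, which replaces simulation by a deterministic recursion and chooses seeds from its derivatives. It is fast in their experiments, and they prove no ratio for it.

We ask: \textit{can the ratio $1-1/e$ be improved in this model, and what ratio can a recursion of this kind achieve?} There is a reason to expect an improvement. The standard hardness proof for $1-1/e$ needs one-way arcs from sets to their elements~\cite{feige,kkt}. For the independent cascade (IC) model on \emph{undirected} graphs, Khanna and Lucier~\cite{kl} proved that greedy achieves $1-1/e+c$ for an absolute constant $c>0$. If all nodes of a hypergraph have the same degree, then $u$ infects $v$ exactly as often as $v$ infects $u$, so pair by pair the process looks like an undirected cascade.

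This appearance is misleading. A node commits to one hyperedge, which correlates its infection attempts. As a result, a single hyperedge on three nodes can pass influence between two communities slightly better in one direction than in the other. We amplify this bias until the connection is one-way. We also show that such a connection can be turned on or off without changing the number of hyperedges shared by any pair of nodes. Those numbers are all that the recursion of A-CauIM sees.

Our contributions are as follows. Each holds for every fixed $p\in(0,1)$, with nodes acting once. \textbf{i)} The ratio $1-1/e$ is optimal unless $\mathrm P=\mathrm{NP}$, already for unit gains on $2$-regular hypergraphs (Theorem~\ref{thm:hard}). The strongest earlier hardness that we know for a cascade with symmetric transmission probabilities is APX-hardness~\cite{st}. \textbf{ii)} In the worst case, A-CauIM beats arbitrary seeds by at most a polylogarithmic factor. So does every refinement based on co-degrees of a fixed order, whatever its running time (Theorem~\ref{thm:blind}). \textbf{iii)} Bounding the size of the hyperedges by $r$ always permits a ratio above $1-1/e$, for fixed non-negative gains. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we find the best improvement asymptotically in $r$, with its leading constant (Theorem~\ref{thm:rank}).

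\section{Preliminary}

\paragraph{Notations and Basic Concepts} A hypergraph has a node set $V$ with $|V|=n$ and a list of hyperedges, which may repeat and may be singletons. Its \emph{rank} is the largest size of a hyperedge. The \emph{co-degree} $\cod(J)$ of a non-empty set $J\subseteq V$ is the number of hyperedges containing $J$, and $|J|$ is its \emph{order}. Put $\deg(v)=\cod(\{v\})$. The hypergraph is \emph{$D$-regular} if every degree equals $D$. For $x\in\mathbb R^V$ we write $x(J)=\sum_{v\in J}x_v$.

\paragraph{Problem Formulation} Each node $v$ independently \emph{chooses} a uniformly random hyperedge containing it, and keeps each other member independently with probability $p$. The kept nodes form its \emph{broadcast} $B_v$; a node of degree zero has $B_v=\emptyset$. The arcs $v\to u$ with $u\in B_v$ are \emph{live}. Given a seed set $S$, a node is \emph{active} if it is reachable from $S$ along live arcs. For gains $\tau_u$, let
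\[
\sigma(S)=\sum_{u\in V}\tau_u\Pr[u\text{ is active}],\qquad S^*\in\operatorname*{argmax}_{|S|\le K}\sigma(S).
\]

\begin{assumption}[Standing assumption]
The probability $p\in(0,1)$ is a fixed rational, and each node broadcasts once. The gains are known, non-negative, and independent of which nodes are active.
\end{assumption}

Broadcasting once follows the description in~\cite{su} of this contact process as the hypergraph extension of IC. The variant of Xie et al.~\cite{xie}, in which nodes retry until a deadline, is not treated here. Fixed gains are a special case of the environment-dependent gains of~\cite{su}. Our lower bounds therefore apply to that larger problem, while our algorithm needs the assumption. Under it, $\sigma$ is a weighted coverage function, and so is monotone, submodular and subadditive.

For $u\ne v$ we have $\Pr[u\in B_v]=p\cod(\{u,v\})/\deg(v)$, which is symmetric on a regular hypergraph. Call a seed-selection rule a \emph{method of order $t$} if it depends only on $V$, $p$, $K$, the gains, the co-degrees of order at most $t$, and its own random bits. Its running time is unrestricted. Substituting the first line of~\cite[Equation 4]{su} into the second gives
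\begin{equation}\label{eq:mf}
y_u^{(j)}=1-(1-p)^{\sum_{v}\cod(\{u,v\})\,y_v^{(j-1)}/\deg(v)}
\end{equation}
for the estimated activation probabilities. A-CauIM ranks nodes by these values and their derivatives. Hence, given the true gains, it is a method of order $2$, provided its initialization and tie-breaking use no further information about the hypergraph. So is any algorithm run on the IC model with the same pairwise probabilities.

We use two published results.

\begin{fact}[Feige~\cite{feige}]\label{fact:feige}
Fix $\delta>0$. Given a family $\mathcal A$ of non-empty sets with union $U$ and an integer $K$, it is NP-hard to distinguish the \emph{yes} case, where some $K$ sets cover $U$, from the \emph{no} case, where any $K$ sets cover at most $(1-1/e+\delta)|U|$ elements.
\end{fact}

\begin{fact}[Pipage rounding~\cite{as,ccpv}]\label{fact:pipage}
Given $x\in[0,1]^V$ with $x(V)\le K$, one can sample in polynomial time a set $S$ with $|S|\le K$ such that $\E f(S)\ge\E f(X)$ for every submodular $f$. Here $X$ contains each $v$ independently with probability $x_v$.
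\end{fact}

\section{Methodology}

\subsection{Three Challenges}

(i) Direction: a reduction from maximum coverage must stop influence from flowing back, although all pairwise probabilities are symmetric. (ii) Concealment: hypergraphs with equal co-degrees must have very different good seeds. (iii) Dependence: a seed that infects nobody also blocks the paths through it, so such failures cannot be treated as an independent thinning of the seed set.

\smallskip\noindent\textit{Address challenge (i)}: We join large hyperedges by small biased links, and amplify the bias by series and parallel composition as in Moore and Shannon~\cite{ms}.

\smallskip\noindent\textit{Address challenge (ii)}: The odd and the even subsets of a $(t+1)$-set have the same co-degrees up to order $t$, yet they transmit differently. The same amplification turns this difference into an on/off choice. For $t=2$ the pair is the classical one of a claw and a triangle, which have the same line graph~\cite{whitney}.

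\smallskip\noindent\textit{Address challenge (iii)}: We enlarge each reverse reachable set~\cite{bbcl} by the nodes that would have joined it had they not failed. A martingale argument then shows that blocking costs only a second-order term.

\subsection{Proposed Constructions and Algorithm}\label{sec:constr}

\paragraph{Circuits.} Fix integers $1\le\kappa<D$. A \emph{link} is a $(D-\kappa)$-regular hypergraph whose nodes are split into a tail side and a head side. A \emph{circuit} is a loopless directed multigraph with a link on each arc and a set $c_x$ of nodes, the \emph{core}, at each vertex $x$. All links and cores are disjoint. We say ``vertex'' for directed graphs and ``node'' for hypergraphs.

The \emph{hub} $h_x$ is the union of $c_x$, the tail sides of the links leaving $x$, and the head sides of the links entering $x$. The hypergraph of the circuit consists of the hyperedges of the links, $D-\kappa$ copies of each core, and $\kappa$ copies of each hub. Each node lies in exactly one hub, so this hypergraph is $D$-regular.

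A link is \emph{open forward} if it contains a live path from a tail node to a head node on which the last node chooses its hub and all other nodes choose hyperedges of the link. \emph{Open backward} is defined with the sides exchanged. These events depend only on the nodes of the link, so different links are independent. Let $\Gamma$ be the random directed graph on the vertices of the circuit with an arc for each open direction. For a circuit with two terminals, let $q^+$ be the probability of a path in $\Gamma$ from the first terminal to the second, and $q^-$ that of a path back. Neither depends on the cores.

A \emph{valve} is a two-terminal circuit $\On$ with $q^+(\On)>q^-(\On)$. A \emph{switch of order $t$} is a pair $\On,\Off$ of two-terminal circuits that differ only in the hyperedges of their links, have equal co-degrees up to order $t$, and satisfy
\[
q^+(\On)>\max\{q^-(\On),\,q^+(\Off),\,q^-(\Off)\}.
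\]

\paragraph{Relaxation for bounded rank.} Suppose every broadcast is empty with probability at least $\eta\in(0,1/10]$. At rank $r$ this holds whenever $\eta\le(1-p)^{r-1}$. Put $\beta=1-\eta$. We may generate $B_v$ from a random set $B'_v$ and an independent coin. With probability $\beta$ the node is \emph{awake} and $B_v=B'_v$; otherwise $B_v=\emptyset$. The law of $B_v'$ is obtained from that of $B_v$ by removing mass $\eta$ from $\emptyset$ and dividing by $\beta$.

Let $R_u$ be the set of nodes that reach $u$ along live arcs, including $u$. Define
\begin{gather*}
\bar R_u=\{u\}\cup\{v:B'_v\cap R_u\neq\emptyset\},\qquad
\phi(z)=\min\{\beta z,\ \beta+\eta(z-1),\ 1\},\\
L_u(x)=\E\,\phi\big(x(\bar R_u)\big)+\eta x_u .
\end{gather*}
The function $\phi$ interpolates $\phi(0)=0$, $\phi(1)=\beta$ and $\phi(2)=1$. The algorithm has three steps.
\begin{enumerate}
\item Draw polynomially many independent pairs $(u,\bar R_u)$, with $u$ chosen proportionally to $\tau_u$.
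\item By linear programming, maximize the sample average of $\phi(x(\bar R_u))+\eta x_u$ over $x\in[0,1]^V$ with $x(V)\le K$.
\item Round $x$ by Fact~\ref{fact:pipage}.
\end{enumerate}

\section{Theoretical analysis}

We first construct valves and switches and use them to simulate directed graphs. This yields \textbf{Theorem~\ref{thm:hard}} (challenge i) and \textbf{Theorem~\ref{thm:blind}} (challenge ii). We then turn to bounded rank in \textbf{Theorem~\ref{thm:rank}} (challenge iii). Implicit constants may depend on $p$ and $t$.

\begin{lemma}[Valves and switches]\label{lem:switch}
1) For $D=2$, $\kappa=1$, a link consisting of one hyperedge on three nodes gives a valve. 2) For $D=3$, $\kappa=1$, there is a switch of order $2$. 3) For each $t\ge3$ there is a switch of order $t$ for some $D$ and $\kappa$.
\end{lemma}

The computations are in Appendix~\ref{app:switch}. In the next lemma, a node of the core $c_x$ has the \emph{anchor} $x$, and a node in the gadget of an arc has both ends of that arc as anchors.

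\begin{lemma}[Simulation of directed graphs]\label{lem:sim}
Fix a switch of order $t$. Let $G$ be a loopless directed graph with $N$ vertices and arcs in total, $N$ large, and let $G'$ be a spanning subgraph. There is $s=\Theta(\log N)$ such that, for any integers $s\le w_x\le N^3$, one can build in polynomial time a $D$-regular hypergraph with a core $c_x$ of $w_x$ nodes for each vertex of $G$ and a gadget of $O(\log^3N)$ nodes for each arc of $G$. Its node set and its co-degrees up to order $t$ do not depend on $G'$. With probability at least $1-N^{-2}$, both of the following hold:
\begin{enumerate}
\item[(a)] If $y$ is reachable from $x$ in $G'$, then each node of $c_x$ has a live path to each node of $c_y$.
\item[(b)] If a node $v$ has a live path to a node $u$, then some anchor of $u$ is reachable in $G'$ from some anchor of $v$.
\end{enumerate}
For $G'=G$, a valve suffices in place of the switch.
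\end{lemma}

\begin{proof}[Proof sketch]
A broadcast into a hub activates the whole hub with high probability, so the cascade follows $\Gamma$. Each arc of $G$ is replaced by a series-parallel arrangement of copies of $\On$ or of $\Off$. The full proof is in Appendix~\ref{app:sim}.
\end{proof}

\begin{theorem}[Optimality of $1-1/e$ under symmetry]\label{thm:hard}
For every $\delta>0$, it is NP-hard to approximate $\sigma(S^*)$ within $1-1/e+\delta$ on $2$-regular hypergraphs with unit gains. The hard instances have unbounded rank, and have no repeated or singleton hyperedges.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Degree two is the smallest at which hyperedges can intersect. On these same instances, making the infection attempts independent gives an undirected IC model, where greedy achieves $1-1/e+c$~\cite{kl}. The loss of that improvement is thus due to the correlation within a broadcast.

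\begin{theorem}[Limit of mean-field selection]\label{thm:blind}
For each $t\ge2$ there is a constant $D$, equal to $3$ when $t=2$, with the following property. For infinitely many $n$ there is a family of $D$-regular hypergraphs on the same $n$ nodes, with unit gains, rank $O(\log^3n)$ and equal co-degrees up to order $t$, such that
\begin{enumerate}
\item[1)] each member has a node $v$ with $\sigma(\{v\})=\Omega(n)$;
\item[2)] for each fixed node $v$, the average of $\sigma(\{v\})$ over the family is $O(\log^4n)$.
\end{enumerate}
Hence, for every $K$, each method of order $t$ has expected ratio $O(K\log^4n/n)$ on some member.
\end{theorem}

\begin{proof}[Proof sketch]
We switch on a breadth-first tree with an unknown root inside a de Bruijn graph. The root reaches everything, while a typical vertex has few descendants. See Appendix~\ref{app:blind}.
\end{proof}

With unit gains any $K$ distinct seeds achieve ratio $K/n$, so the bound is tight up to the factor $\log^4n$.

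\begin{theorem}[Bounded rank]\label{thm:rank}
\leavevmode
\begin{enumerate}
\item[1)] There are absolute constants $\eta_0,C>0$ with the following property. For fixed $r$, $\delta>0$ and rational $0<\eta\le\min\{\eta_0,(1-p)^{r-1}\}$, the algorithm of Section~\ref{sec:constr} runs in polynomial time on hypergraphs of rank at most $r$ and achieves
\[
\E\,\sigma(S)\ge\Big(1-\frac1e+\Big(1-\frac2e\Big)\eta-C\eta^2-\delta\Big)\sigma(S^*).
\]
In particular, $1-1/e$ can be beaten for every fixed $p$ and $r$.
\item[2)] Let $\rho(p,r)$ be the supremum of the expected ratios of randomized polynomial-time algorithms at rank at most $r$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then as $r\to\infty$,
\[
\rho(p,r)=1-\frac1e+\Big(1-\frac2e\Big)(1-p)^{r-1}+O\big(r(1-p)^{2r}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We reveal the coins while exploring backwards from a target. Their fluctuations form a martingale whose variance is at most $\eta\,\E\sum x_v^2$. Rounding gains a constant multiple of $\E\sum x_v^2$ over its Poisson approximation, and this pays for all but $O(\eta^2)$ of the fluctuations. The hardness uses a separate reduction. See Appendix~\ref{app:rank}.
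\end{proof}

Part 1 uses only that broadcasts are independent, have explicit laws, and are empty with probability at least $\eta$. It therefore also holds for directed IC with out-degrees at most $r-1$ and arc probabilities at most $p$.

\section{Related work}

\noindent\textbf{Approximability of IM} Kempe et al.~\cite{kkt} proved the ratio $1-1/e$, which is optimal for directed IC by Feige's theorem~\cite{feige}. On undirected graphs, greedy does better under IC~\cite{kl}, though not asymptotically under linear thresholds~\cite{sty}, and both problems are APX-hard~\cite{st}. For one-step coverage in which each set reaches each of its elements independently with probability $\beta$, the optimal ratio is $(1-e^{-\beta})/\beta$ by Dudycz et al.~\cite{dmms} and Barman et al.~\cite{bff}. Theorem~\ref{thm:rank} takes this target ratio and the relax-and-round plan from them. What it adds is the analysis of cascades of any depth, where seeds can activate and block one another.

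\smallskip\noindent\textbf{Correlated transmission and surrogates} It is known in epidemiology that dependence among one individual's contacts changes an epidemic~\cite{kuulasmaa} and calls for partly directed percolation~\cite{kr}. Chen et al.~\cite{chen} study IM under adversarial correlations with given marginals. In our instances the correlations arise only from the choice of a hyperedge. Agarwal et al.~\cite{abb} observed that common hypergraph Laplacians reduce to graph constructions, and Equation~\eqref{eq:mf} is an observation of the same kind. Cao et al.~\cite{cao} follow up on~\cite{su} with an error bound for a deterministic welfare surrogate, for a fixed graph and weak independent propagation. Their surrogate uses the true expected activations, so Theorem~\ref{thm:blind} does not apply to it.

\section{Conclusion and Discussion}

For the contact process in which nodes act once, with fixed non-negative gains and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $1-1/e$ can be improved under a bound on the rank, and cannot be improved under symmetry or a bound of two on the degrees. Co-degrees of fixed order give almost no worst-case guarantee.

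\paragraph{Discussion on scope} Theorem~\ref{thm:blind} is a worst-case statement and does not contradict the experiments in~\cite{su}. The constants $\eta_0$ and $C$ in our proof are poor, so the guaranteed improvement is numerically very small. The hard instances in Theorem~\ref{thm:rank} are not regular, repeat hyperedges, and have gains in $\{0,1\}$.

\paragraph{Future Directions} We do not determine $\rho(p,r)$ exactly for fixed $r$. We also leave open whether regular hypergraphs simulate directed graphs when nodes retry until a deadline.

\begin{thebibliography}{99}\small
\bibitem{abb} S. Agarwal, K. Branson, S. Belongie. Higher order learning with graphs. ICML, 2006.
\bibitem{as} A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{bff} S. Barman, O. Fawzi, P. Ferm\'e. Tight approximation guarantees for concave coverage problems. STACS, 2021. arXiv:2010.00970.
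\bibitem{bbcl} C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.
\bibitem{ccpv} G. C\u{a}linescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{cao} R. Cao, Z. Yan, Z. Wang, X. Su, Z. Zhang. Causal influence maximization with steady-state guarantees. arXiv:2603.11761, 2026.
\bibitem{chen} L. Chen, D. Padmanabhan, C. C. Lim, K. Natarajan. Correlation robust influence maximization. NeurIPS, 2020.
\bibitem{dmms} S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. IJCAI, 2020.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{kkt} D. Kempe, J. Kleinberg, \'E. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
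\bibitem{kr} E. Kenah, J. Robins. Second look at the spread of epidemics on networks. \emph{Phys. Rev. E} 76, 2007.
\bibitem{kl} S. Khanna, B. Lucier. Influence maximization in undirected networks. SODA, 2014.
\bibitem{kuulasmaa} K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. \emph{J. Appl. Probab.} 19, 1982.
\bibitem{ms} E. Moore, C. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Inst.} 262, 1956.
\bibitem{st} G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: toward closing the $(1-1/e)$ gap. \emph{ACM Trans. Econ. Comput.} 8, 2020.
\bibitem{sty} G. Schoenebeck, B. Tao, F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. AAMAS, 2020. arXiv:2002.11679.
\bibitem{su} X. Su, Z. Zhang, J. Qiu. Unveiling environmental sensitivity of individual gains in influence maximization. arXiv:2301.12226.
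\bibitem{whitney} H. Whitney. Congruent graphs and the connectivity of graphs. \emph{Amer. J. Math.} 54, 1932.
\bibitem{xie} M. Xie, X.-X. Zhan, C. Liu, Z.-K. Zhang. Influence maximization in hypergraphs. arXiv preprint, 2022.
\end{thebibliography}

\appendix

\section{The proof of Lemma~\ref{lem:switch}}\label{app:switch}

\noindent\textbf{Part 1.} The link has the hyperedge $\{a,b,b'\}$, tail side $\{a\}$ and head side $\{b,b'\}$. Each node chooses its hub or the triple with probability $1/2$.

To be open forward, the link needs $a$ to choose the triple. If both head nodes choose their hub, $a$ must infect one of them, which has probability $2p-p^2$. If exactly one does, it must be infected directly or through the other, which has probability $p+(1-p)p^2$. To be open backward, the link needs $a$ to choose its hub and some head node to infect $a$. Thus
\begin{align*}
q^+&=\tfrac12\Big[\tfrac14(2p-p^2)+\tfrac12\big(p+(1-p)p^2\big)\Big]=\tfrac18(4p+p^2-2p^3),\\
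q^-&=\tfrac12\Big[1-\big(1-\tfrac p2\big)^2\Big]=\tfrac18(4p-p^2),
\end{align*}
and $q^+-q^-=p^2(1-p)/4>0$.

\medskip\noindent\textbf{Part 2.} Use the same nodes and sides, with the following links.
\begin{center}
\begin{tabular}{llll}
\toprule
 & hyperedges & $27q^+$ & $27q^-$\\
\midrule
$\On$ & $\{a,b\},\{a,b'\},\{b,b'\}$ & $6p+2p^2$ & $6p-p^2$\\
$\Off$ & $\{a,b,b'\},\{a\},\{b\},\{b'\}$ & $6p+p^2-2p^3$ & $6p-p^2$\\
\bottomrule
\end{tabular}
\end{center}
In both links each node has degree $2$ and each pair has co-degree $1$. In both, each head node infects $a$ with probability $p/3$, so $q^-=\frac13[1-(1-p/3)^2]$. In $\On$, the node $a$ must infect a head node, which then chooses its hub or passes the infection to the other head node. This gives $q^+=\frac{2p}3(\frac13+\frac p9)$. In $\Off$, conditioning on the choices of the head nodes as in Part 1 gives
\[
q^+=\tfrac13\Big[\tfrac19(2p-p^2)+\tfrac29p+\tfrac29\big(p+(1-p)p^2\big)\Big].
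\]
These are the entries of the table, and $6p+2p^2$ is strictly the largest.

\medskip\noindent\textbf{Part 3.} Take the tail side $\{a\}$ and the head side $T=\{b_1,\dots,b_t\}$. Let the link $\Lambda_1$ consist of the non-empty even subsets of $\{a\}\cup T$, and $\Lambda_0$ of the odd subsets. A set of $j$ nodes with $1\le j\le t$ has co-degree $2^{t-j}$ in both. Put $\kappa=D-2^{t-1}$ and let $D\to\infty$, so that each node chooses its hub with probability $1-O(1/D)$.

The node $a$ chooses each of its hyperedges $\{a\}\cup J$ with probability $1/D$. Each $b_i$ infects $a$ with probability $2^{t-2}p/D$. With sums over $J\subseteq T$, we obtain
\begin{gather*}
Dq^+(\Lambda_1)\to\sum_{|J|\text{ odd}}\big(1-(1-p)^{|J|}\big),\qquad
Dq^+(\Lambda_0)\to\sum_{|J|\text{ even}}\big(1-(1-p)^{|J|}\big),\\
Dq^-(\Lambda_0)\to t2^{t-2}p=\sum_{|J|\text{ even}}p|J| .
\end{gather*}
The first limit exceeds the second by $\sum_J(p-1)^{|J|}=p^t$. The third exceeds the second because $1-(1-p)^j\le pj$, strictly for $j=2$. Fix $D$ so large that $q^+(\Lambda_1)$ and $q^-(\Lambda_0)$ both exceed $q^+(\Lambda_0)$.

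Let $\On$ be $\Lambda_1$ followed in series by $m$ copies of $\Lambda_0$ with their sides exchanged. Let $\Off$ be the same circuit with $\Lambda_1$ replaced by $\Lambda_0$. Then
\[
q^+(\On)=q^+(\Lambda_1)\,q^-(\Lambda_0)^m>q^+(\Lambda_0)\,q^-(\Lambda_0)^m=q^+(\Off).
\]
Both backward probabilities are at most $q^+(\Lambda_0)^m$, which is below $q^+(\On)$ for a large constant $m$. \qed

\section{The proof of Lemma~\ref{lem:sim}}\label{app:sim}

Let $b=q^+(\On)$, and let $a<b$ be the largest of the other three probabilities of the switch. For a valve, let $a=q^-(\On)$.

\medskip\noindent\textbf{Step 1: amplification.} In each direction, two disjoint circuits with probabilities $q,q'$ give $qq'$ in series and $1-(1-q)(1-q')$ in parallel. A series-parallel arrangement of copies of one circuit therefore applies the same non-decreasing function $g$ to $q^+$ and to $q^-$.

Start with $\lceil3b^{-\ell}\rceil$ parallel chains of length $\ell$. Then $g(b)\ge1-e^{-3}\ge7/8$, and $g(a)\le4(a/b)^\ell\le1/8$ for a large constant $\ell$. Next, repeatedly combine four copies of the current arrangement into two parallel chains of length two. This applies $z\mapsto1-(1-z^2)^2$. If $\varepsilon=\max\{g(a),1-g(b)\}$, the new error $\varepsilon'$ satisfies $4\varepsilon'\le(4\varepsilon)^2$, and initially $4\varepsilon\le1/2$. After $\log_2\log_2N+O(1)$ rounds we have an arrangement of $O(\log^2N)$ copies with
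\[
g(a)\le N^{-4},\qquad g(b)\ge1-N^{-4}.
\]

\noindent\textbf{Step 2: the hypergraph.} Replace each arc of $G$ by this arrangement, using $\On$ if the arc lies in $G'$ and $\Off$ otherwise. Give each vertex $x$ of $G$ a core of $w_x$ nodes, and each new vertex a core of $s$ nodes. The gadget of an arc consists of its links and new cores, and has $O(s\log^2N)$ nodes. Only the hyperedges of the links depend on $G'$, so the co-degrees up to order $t$ do not. We have $n\le N^5$.

With probability at least $1-2N^{-3}$, the gadgets that $\Gamma$ crosses forward are exactly those of $G'$, and none is crossed backward. Call this event $\mathcal E_1$.

Let $\mathcal E_2$ be the event that, for each circuit vertex $x$, every node $v$ that lies in $c_x$ or chooses $h_x$ has a live path to every $u\in h_x$. Fix $v\neq u$ in $h_x$ and condition on such a choice of $v$. The chosen hyperedge contains $c_x$. Each $w\in c_x\setminus\{u,v\}$ then independently lies in $B_v$, chooses $h_x$ and infects $u$ with probability $p^2\kappa/D$. So $\mathcal E_2$ fails with probability at most $n^2(1-p^2\kappa/D)^{s-2}$, which is at most $N^{-3}$ for a suitable $s=\Theta(\log N)$. Both events hold with probability at least $1-N^{-2}$, and we assume them from now on.

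\medskip\noindent\textbf{Step 3: property (a).} By $\mathcal E_2$, a node of $c_x$ reaches all of $h_x$. Suppose all of a hub $h_{x'}$ is reached and a link is open from $x'$ to $y'$. Then some node choosing $h_{y'}$ is reached, and hence all of $h_{y'}$. By $\mathcal E_1$, each path in $G'$ gives a path in $\Gamma$, which proves (a).

\medskip\noindent\textbf{Step 4: property (b).} Call the links and cores \emph{blocks}. Every hyperedge other than a hub lies inside a block. Take a live path from $v$ to $u$, and cut it after each non-final node that chooses a hub. Let these hubs be $h_{x_1},\dots,h_{x_m}$. Each piece lies in one block. If $m=0$, then $u$ and $v$ have the same anchors.

Otherwise, the block of $v$ is incident with $x_1$ and the block of $u$ with $x_m$. The piece between cuts $i$ and $i+1$ starts in $h_{x_i}$ and ends at a node choosing $h_{x_{i+1}}$. So either $x_i=x_{i+1}$, or the block of this piece is a link that is open from $x_i$ to $x_{i+1}$. Apart from repetitions, $x_1,\dots,x_m$ is thus a walk in $\Gamma$.

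If this walk meets no vertex of $G$, then $u$ and $v$ lie in the same gadget. Otherwise its first vertex of $G$ is an anchor of $v$, and its last is an anchor of $u$. Between consecutive distinct vertices of $G$ it crosses a gadget, and by $\mathcal E_1$ it then follows an arc of $G'$. This proves (b). \qed

\section{The proof of Theorem~\ref{thm:hard}}\label{app:hard}

Take an instance of Fact~\ref{fact:feige} with parameter $\delta/2$. Let $G=G'$ have the vertex set $\mathcal A\cup U$, with an arc $A\to u$ whenever $u\in A$. Apply Lemma~\ref{lem:sim} with the valve of Lemma~\ref{lem:switch}(1), taking $w_u=N^3$ for elements and $w_A=s$ for sets.

The hypergraph is $2$-regular. Its hyperedges are the triples, the cores and the hubs, each taken once. They are distinct because each hub contains nodes of a link as well as its core. Only $O(N\log^3N)$ nodes lie outside the cores of the elements, so $n=(1+o(1))|U|N^3$.

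In the yes case, seed one node of $c_A$ for each set $A$ of a cover. Property (a) gives $\sigma(S^*)\ge(1-o(1))n$.

In the no case, let $|S|\le K$. For each seed, the elements reachable in $G$ from its anchors all lie in a single member of $\mathcal A$. By (b), with probability $1-o(1)$ at most $(1-1/e+\delta/2)|U|$ element cores contain an active node. Hence $\sigma(S)\le(1-1/e+\delta/2+o(1))n$. An approximation within $1-1/e+\delta$ separates the two cases. \qed

\section{The proof of Theorem~\ref{thm:blind}}\label{app:blind}

Let $G$ be the de Bruijn graph on $\{0,1\}^k$, with arcs from $x_1\dots x_k$ to $x_2\dots x_k0$ and $x_2\dots x_k1$, and with loops removed. Its in-degrees and out-degrees are at most $2$, and all distances are at most $k$. For each vertex $z$, let $G_z$ be a breadth-first spanning tree directed away from $z$.

Apply Lemma~\ref{lem:sim} to $G'=G_z$, with a switch of order $t$ from Lemma~\ref{lem:switch} and with $w_x=k^3$. As $z$ varies, we obtain a family with a common node set and equal co-degrees up to order $t$. Here $N=\Theta(2^k)$ and $n=\Theta(k^32^k)$. Each vertex of $G$ is an anchor of $O(k^3)$ nodes, and each hyperedge has $O(k^3)$ nodes.

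By (a), a seed in $c_z$ has spread at least $(1-N^{-2})k^32^k=\Omega(n)$. This proves 1).

Now fix a vertex $x$. If the distance from $z$ to $x$ is $j$, the subtree of $x$ in $G_z$ has depth at most $k-j$, so it has at most $2^{k-j+1}$ vertices. At most $2^j$ vertices $z$ are at that distance to $x$. For uniformly random $z$, the expected size of the subtree is therefore at most
\[
2^{-k}\sum_{j=0}^k2^j\,2^{k-j+1}=2(k+1).
\]
A node has at most two anchors, and they do not depend on $z$. By (b), its average spread is at most $4(k+1)\cdot O(k^3)+nN^{-2}=O(\log^4n)$. This proves 2).

A method of order $t$ has the same output distribution on all members. By 2) and subadditivity, its expected spread averaged over the family is $O(K\log^4n)$. Some member meets this bound, and by 1) its optimum is $\Omega(n)$. \qed

\section{The proof of Theorem~\ref{thm:rank}}\label{app:rank}

Put $\beta=1-\eta$ and $\alpha=(1-e^{-\beta})/\beta=\int_0^1e^{-\beta s}\,ds$. This is convex in $\beta$, with derivative $-(1-2/e)$ at $\beta=1$ and second derivative at most $1$. Hence
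\begin{equation}\label{eq:alpha}
0\le\alpha-\big(1-\tfrac1e\big)-\big(1-\tfrac2e\big)\eta\le\eta^2 .
\end{equation}

\subsection{The algorithm}

Set $c=1/400$ and $\eta_0=c/408$, and let $\eta\le\eta_0$. Fix a target $u$ and condition on all the sets $B'_v$. We explore as follows. Start with $R=\{u\}$. While some unexamined $v\ne u$ has $B'_v\cap R\ne\emptyset$, \emph{examine} the first such $v$: reveal its coin, and add it to $R$ if it is awake. At the end $R=R_u$, and $\bar R_u$ consists of $u$ and the examined nodes. Both claims below are proved under this conditioning and then averaged.

\medskip\noindent\textbf{Claim 1:} $L_u(\mathbf 1_S)\ge\Pr[S\cap R_u\ne\emptyset]$ for every $S\subseteq V$.

\smallskip If $u\in S$, the left side is at least $\beta+\eta=1$. Otherwise let $Y=|S\cap\bar R_u|$. Runs in which no node of $S$ is examined contribute zero to both sides. In the other runs, condition on the history until the first node $v\in S$ is about to be examined, so that $Y\ge1$.

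The set $S$ can meet $R_u$ only if $v$ is awake, or if $v$ is not awake and $Y\ge2$. Waking a node can only enlarge $R_u$ and $\bar R_u$, and the unrevealed coins are independent. So $\Pr[Y\ge2\mid v\text{ not awake}]\le\Pr[Y\ge2]$. The conditional probability that $S$ meets $R_u$ is thus at most $\beta+\eta\Pr[Y\ge2]=\E\phi(Y)$, which proves the claim.

\medskip\noindent\textbf{Claim 2:} For $x\in[0,1]^V$, let $\Pi=\prod_{v\in R_u}(1-x_v)$. Then $\E[1-\Pi]\ge(\alpha-C\eta^2)L_u(x)$ for an absolute constant $C$.

\smallskip Let $y_0=x_u$ and $\xi_0=1$. For $j\ge1$, let $y_j$ be the $x$-value of the $j$-th examined node, and let $\xi_j$ indicate that it is awake. Put $z_j=y_0+\dots+y_j$. Once the exploration has ended or $z_j\ge2$, set all later $y_i$ to zero, up to index $n$. Then $y_j$ and $z_j$ are determined before $\xi_j$ is revealed. The final value $z=z_n$ satisfies $z\le3$ and $\phi(z)=\phi(x(\bar R_u))$. Define
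\[
W_j=\sum_{i=1}^j(\xi_i-\beta)y_i,\qquad W=W_n,\qquad Q=\sum_{j\ge0}\xi_jy_j^2\le3 .
\]
We read $0/0$ as $0$.

\emph{A deterministic estimate.} We first show that
\begin{equation}\label{eq:slack}
\psi(z):=1-e^{-\beta z}-\alpha\phi(z)\ge2c\,z(1-z)^2\qquad(0\le z\le3).
\end{equation}
On $[0,1]$ we have $\psi(0)=\psi(1)=0$ and $\psi''\le-\beta^2/e\le-1/4$, so $\psi(z)\ge z(1-z)/8$. On $(1,2)$ we have $\psi'\ge\beta e^{-2\beta}-\eta\ge0.03$. On $(2,3)$ we have $\psi'\ge\beta e^{-3\beta}\ge0.03$. Thus $\psi(z)\ge0.03(z-1)\ge0.005\,z(z-1)^2$ on $[1,3]$, which gives~\eqref{eq:slack}.

\emph{A pathwise estimate.} Let $\omega=\beta z+W=\beta y_0+\sum_{j\ge1}\xi_jy_j$, which lies in $[0,3]$. Since $1-y\le e^{-y-y^2/2}$ on $[0,1]$, we have $\Pi\le e^{-\omega-Q/2}$. Therefore
\begin{align*}
1-\Pi&\ge1-e^{-\omega}+e^{-3}(1-e^{-Q/2})\ge1-e^{-\omega}+cQ\\
&\ge1-e^{-\beta z}+e^{-\beta z}W-\tfrac12W^2+cQ,
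\end{align*}
where the last step is Taylor's theorem on $[0,\infty)$. We also have $\frac12W^2\le2W^2/z$ and
\[
|e^{-\beta z}-e^{-\beta}|\,|W|\le|z-1|\,|W|\le c\,z(1-z)^2+100\,W^2/z .
\]
Together with~\eqref{eq:slack}, these give
\begin{equation}\label{eq:path}
1-\Pi-\alpha\phi(z)\ge e^{-\beta}W+c\,z(1-z)^2+cQ-102\,W^2/z .
\end{equation}

\emph{Expectations.} We have $\E W=0$ and $\E Q\ge\frac12\E\sum_{j\ge0}y_j^2$. Since $z_j$ is non-decreasing and known before $\xi_j$,
\[
\E\Big[\frac{W_j^2}{z_j}\,\Big|\,\xi_1,\dots,\xi_{j-1}\Big]=\frac{W_{j-1}^2+\beta\eta\,y_j^2}{z_j}\le\frac{W_{j-1}^2}{z_{j-1}}+\eta\frac{y_j^2}{z_j}.
\]
So $\E[W^2/z]\le\eta\,\E\sum_{j\ge1}y_j^2/z_j$. The remaining term of $\alpha L_u(x)$ is $\alpha\eta x_u\le\eta y_0^2/z_0$. Hence~\eqref{eq:path} yields
\begin{equation}\label{eq:main}
\E[1-\Pi]-\alpha L_u(x)\ge\E\Big[c\,z(1-z)^2+\sum_{j\ge0}y_j^2\Big(\frac c2-\frac{102\eta}{z_j}\Big)\Big].
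\end{equation}

Let $\zeta=204\eta/c$. The summands with $z_j\ge\zeta$ are non-negative. For the others, $y_j^2/z_j\le y_j$, and these $y_j$ add up to at most $\min\{z,\zeta\}$. The bracket in~\eqref{eq:main} is therefore at least
\[
c\,z(1-z)^2-102\eta\min\{z,\zeta\}.
\]
If $z\le1/2$, this is non-negative because $102\eta\le c/4$. If $z>1/2$, then $\phi(z)\ge1/3$, so it is at least $-306\eta\zeta\,\phi(z)=-C\eta^2\phi(z)$ with $C=306\cdot204/c$. Since $\E\phi(z)\le L_u(x)$, Claim 2 follows.

\medskip\noindent\textbf{Conclusion of Part 1.} We may assume $\alpha>C\eta^2$, since otherwise~\eqref{eq:alpha} makes the statement trivial. Let $L=\sum_u\tau_uL_u$. By Claim 1, $L(\mathbf 1_{S^*})\ge\sigma(S^*)$.

Each sampled function in Step 2 takes values in $[0,2]$ and is $2$-Lipschitz in $\ell_1$. Apply Hoeffding's inequality on a grid of $(n/\delta')^{O(n)}$ points. With $\mathrm{poly}(n,1/\delta')$ samples and probability at least $1-\delta'$, the sample average multiplied by $\tau(V)$ is everywhere within $\delta'\tau(V)/n\le\delta'\sigma(S^*)$ of $L$. In that event the computed point satisfies $L(x)\ge(1-2\delta')\sigma(S^*)$.

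Under independent rounding of $x$, the node $u$ is active with probability $\E[1-\Pi]$. So Fact~\ref{fact:pipage} and Claim 2 give $\E\sigma(S)\ge(\alpha-C\eta^2)L(x)$. Taking $\delta'=\delta/3$ and using~\eqref{eq:alpha} proves Part 1. With $\eta=(1-p)^{r-1}$, it also gives the lower bound on $\rho(p,r)$ in Part 2.

\subsection{The matching hardness}

Fix a large $r$ and put $\eta=(1-p)^{r-1}$. Let $\theta$ be the survival probability of the branching process with $\mathrm{Bin}(r-1,p)$ offspring. Then $1-\theta$ is the least fixed point in $[0,1]$ of the increasing function $f(s)=(1-p+ps)^{r-1}$. For large $r$ we have $f(2\eta)=\eta(1+O(r\eta))\le2\eta$. Hence $1-\theta\le f(2\eta)$, that is,
\begin{equation}\label{eq:theta}
\theta\ge\beta-O(r\eta^2).
\end{equation}
We show that $\rho(p,r)\le(1-e^{-\beta})/\theta=\alpha\beta/\theta$. By~\eqref{eq:alpha} and~\eqref{eq:theta}, this completes Part 2.

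\emph{Preparing the instance.} Take an instance of Fact~\ref{fact:feige}. By duplicating all elements equally, assume $K\le\delta|U|$. We may also assume that $U$ has a fractional cover of total weight $K$. This can be tested by linear programming, and an instance that fails the test is a no instance.

Some set then covers a $1/K$ fraction of any given subset of $U$. Suppose a subfamily $F$ with $|F|\le K$ leaves a fraction $\mu$ uncovered. Adding $K-|F|$ sets greedily leaves at most $\mu e^{-1+|F|/K}$ uncovered. In the no case this is at least $1/e-\delta$, so
\begin{equation}\label{eq:partial}
\Big|\bigcup F\Big|\le\big(1-e^{-|F|/K}+e\delta\big)|U| .
\end{equation}

\emph{The hypergraph.} Let $N=|U|+|\mathcal A|$ and $m=N^{12}$. Below, $o(1)$ refers to $N\to\infty$ with $r$ fixed. Each element is a node of gain $1$. Each set $A$ has a community of $m$ nodes of gain $0$, all of whose $r$-subsets are hyperedges. For each $v$ in that community and each $u\in A$, add $\lceil N^{-2}\binom{m-1}{r-1}\rceil$ copies of $\{v,u\}$. Then $v$ chooses a given such pair with probability $(1+o(1))N^{-2}$, and some pair with probability $O(1/N)$.

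Finally, give each element $N^2$ times as many singleton hyperedges as it has other hyperedges. With probability $1-O(1/N)$, all elements then have empty broadcasts. The rank is $r$ and the size is polynomial in $N$.

\emph{Yes case.} Seed one node in the community of each set of a cover. Explore the cascade from one such seed inside its community, for at most $N^4$ broadcasts. The probability that some chosen $r$-set contains a previously discovered node other than the chooser is $O(r^2N^8/m)=o(1)$.

Outside this event, the exploration can be coupled with a branching process driven by $N^4$ independent draws, in which a node that chooses a pair has no children. Its bounded offspring law tends to $\mathrm{Bin}(r-1,p)$, so it survives with probability $\theta-o(1)$. When it survives, all $N^4$ draws are used. With probability $1-e^{-\Omega(N^2)}$, one of these draws infects any given element of the set. Thus each element is active with probability at least $\theta-o(1)$, and $\sigma(S^*)\ge(\theta-o(1))|U|$.

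\emph{No case.} Let $|S|\le K$. Let $F$ be the random family of sets whose community contains a seed with a non-empty broadcast. Then $|F|\le K$ and $\E|F|\le\beta K$. If all elements have empty broadcasts, each active element is a seed or lies in $\bigcup F$. By~\eqref{eq:partial}, Jensen's inequality and $K\le\delta|U|$,
\[
\sigma(S)\le\big(1-e^{-\beta}+(e+1)\delta+o(1)\big)|U| .
\]

Suppose an algorithm had an expected ratio exceeding $(1-e^{-\beta})/\theta$ by a constant. For small $\delta$, running it repeatedly and estimating the spread of its outputs by simulation would separate the two cases with high probability. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
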